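# Every Running Time Is a Sample Complexity of Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional generalization (CG) asks a learner to handle a combination of concepts that is absent from training. The general theory of Fu, Zhang, Lu and Zheng treats the independent rule mechanism, in which concepts act by commuting bijections, as the tractable case. We determine which finite-sample behaviors this case allows. Our problems have two binary concepts and three observed rational histograms, which determine the fourth distribution. We prove three results. 1) Up to polynomial equivalence, the local minimax sample complexities of these problems are exactly the running times of nondeterministic Turing machines that always halt. 2) The optimal error can be $\Theta((\log n)^{-\gamma})$ for any rational $\gamma>0$, or $\Theta(1/\log^* n)$, or slower than any prescribed computable rate. 3) The number of samples needed for error $0.49$ outgrows every computable function of the length of the problem's description. The lower bounds apply to learners with unlimited computing power.

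## 1 Introduction

Fu et al. [1] describe a CG problem by bijections that transport the distribution of one concept combination to that of another. If these bijections factor into commuting rules, one per concept, the problem has the independent rule mechanism (IRM). Otherwise it has a generative effect. Their Theorem 6.7 states that an IRM problem is solvable from infinite data if every concept value is observed and the rules can be identified. They leave generative effects as the remaining challenge.

Identifying the rules is a strong demand, since two continuous distributions are related by many bijections. A learner only needs the unseen distribution to be identified. The natural improvement of their theory would assume only this, and would replace infinite data by a generalization bound. We therefore ask: *how many samples can a solvable IRM problem require?* Our findings are:

**1) A complete classification.** Every nondeterministic running time is, up to polynomial equivalence, the sample complexity of a solvable problem given by three histograms. Conversely, every such sample complexity is a running time (Theorem 4.2).

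**2) Exact learning curves.** For slow rates the classification is sharp up to a constant factor in the error. It gives fixed problems with optimal errors of order $1/\log n$, $1/\log\log n$ and $1/\log^* n$ (Corollary 4.3).

**3) No computable generalization bound.** No computable function of the description length bounds the number of samples needed for any fixed error below $1/2$ (Theorem 5.1).

## 2 Motivation and Related Works

Earlier results fall into two groups: **guarantees under structure** and **impossibility results**.

The first group assumes an additive model [2], a known composition function [3], or a bilinear model [4]. Recent necessary and sufficient conditions concern a network's computational graph [5] or its embedding geometry [6]. The IRM assumes less than these works, since it prescribes no form for the individual rules. Commutation is also used as a design principle for generative flows [7].

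In the second group, no free lunch theorems [1, 8] range over a family of tasks or domain structures. Classical slow rates [9] use distributions with infinitely many freely chosen parameters. Sample sizes without a computable bound are known for computable learners of computable classifiers [10, 11] and for language generation [12].

**Our problems are finitely described and solvable, and their training distributions can be learned at rate $n^{-1/2}$.** We know of no earlier classification of the rates of an extrapolation problem by running times. Appendix A credits the techniques we use.

## 3 Problem Definition

We fix notation in Section 3.1 and define sample complexity in Section 3.2.

### 3.1 Preliminary

**Notations.** Let $Y=[0,1)$, with Lebesgue measure $\mathrm{Leb}$. We write $\sigma_*P$ for a pushforward and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The unit vectors of $\mathbb Z^2$ are $e_1,e_2$.

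**Distribution split.** A sample is $(a,b,y)$, with concepts $a,b\in\{0,1\}$ and outcome $y\in Y$. A *problem* $Q=(Q_{00},Q_{10},Q_{01},Q_{11})$ lists the laws of $y$. The support set is $S=\{00,10,01\}$, and $11$ is unseen.

**Learning algorithm.** A learner $\mathcal A$ receives $n$ independent samples from each support distribution and outputs a distribution $\widehat Q$. It may be randomized and need not be computable. Its error is $err_n(\mathcal A,Q)=\mathbb E\,\mathrm{TV}(\widehat Q,Q_{11})$.

### 3.2 Independent Rules and Sample Complexity

**Definition 3.1 (IRM).** A problem $Q$ has the IRM if there are commuting Borel bijections $\sigma,\tau$ of $Y$, its *rules*, with $Q_{ab}=(\sigma^a\tau^b)_*Q_{00}$.

*Remark 3.2.* This is Definition 6.1 of [1], read as in Example 6.11 there: the rule for one concept may not depend on the value of the other. Without that restriction, any four atomless distributions would qualify. Indeed, choose Borel bijections $g_{ab}$ carrying $\mathrm{Leb}$ to $Q_{ab}$. The map $(a,b,y)\mapsto(1-a,b,g_{1-a,b}\,g_{ab}^{-1}y)$ commutes with its analogue for $b$.

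**Definition 3.3 (Solvable triple).** A *histogram* is a density on $Y$ that is constant on finitely many intervals with rational endpoints and takes positive rational values. A *triple* $p=(p_{00},p_{10},p_{01})$ consists of three histograms, with distributions $P_{00},P_{10},P_{01}$. A *completion* of $p$ is an IRM problem with these support distributions. The triple is *solvable* if it has exactly one completion $P$.

Only the distributions of the completion must be unique, and its rules need not be. As in Definition 3.7 of [1], solvability means that infinite data suffice.

**Definition 3.4 (Sample complexity).** For a solvable triple $p$ with completion $P$, set
$$\mathcal R_n(p)=\sup_{Q\text{ IRM}}\ \inf_{\mathcal A}\ \max\{err_n(\mathcal A,P),\,err_n(\mathcal A,Q)\},\qquad n_p(m)=\min\{n\ge m:\mathcal R_n(p)\le 1/m\}.$$

*Remark 3.5.* This is the local minimax risk against the hardest single alternative [13, 14]. The learner is told that the truth is one of two given problems, so a lower bound also applies to learners that know less. The risk is nonincreasing in $n$. It never exceeds $1/2$, because the learner can output $(P_{11}+Q_{11})/2$.

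## 4 Classification of Sample Complexities

**Definition 4.1.** A nondeterministic Turing machine $\mathsf M$ is *total* if every branch halts on every unary input. Its *running time* $\mathsf T(m)$ is the maximum of $m$ and the lengths of all branches on the inputs $1^1,\dots,1^m$. For nondecreasing functions with $f(m),g(m)\ge m$, write $f\approx g$ if, for some integer $C$ and all $m\geq1$,
$$f(m)\le g(Cm)^C\quad\text{and}\quad g(m)\le f(Cm)^C .$$

**Theorem 4.2.**

1. *From any total machine with running time $\mathsf T$, one can compute a solvable triple $p$ with $n_p\approx\mathsf T$.*
2. *For every solvable triple $p$, the function $n_p$ is finite, and $n_p\approx\mathsf T$ for the running time $\mathsf T$ of some total machine.*

*The lower bound in part 1 uses only problems whose rules permute finitely many equal subintervals and whose support densities are step functions with at most $K$ pieces, where $K$ depends only on the machine.*

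**Proof Sketch.** Part 1 is proved in Appendix C in four steps.

**Step 1:** We build Wang tiles that can fill a square with marks at spacing $m$ only up to a side length polynomially related to $\mathsf T(m)$.

**Step 2:** A program lays one row of tiles every $2m$ rounds. This ties the spacing of the marks to the frequency with which the program's state changes.

**Step 3:** We draw a secret-shared execution of the program as a coloring of $\mathbb Z^2$. Three corners of a unit square have a fixed law as long as the program's tests pass. The fourth corner reveals whether the state changed.

**Step 4:** We assign primes to the colors and use them as heights of histograms. Unique factorization forces any commuting rules that nearly fit the histograms to produce such a coloring.

For part 2, we cut the orbits of the rules into squares. This gives short certificates that a given sample size is insufficient, and a machine guesses them for ever larger sizes (Appendix B).

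**Corollary 4.3.** *Each of the following is the order of $\mathcal R_n(p)$ for some solvable triple:*
$$\Theta\big((\log n)^{-\gamma}\big)\ \text{ for any rational }\gamma>0,\qquad \Theta(1/\log\log n),\qquad \Theta(1/\log^*n).$$
*For every computable nonincreasing rational sequence $r(n)\to0$, some solvable triple has $\mathcal R_n(p)\ge r(n)$ for all large $n$.*

**Interpretation.** Step densities with $K$ pieces can be learned with error $O(\sqrt{K/n})$ [15], so the difficulty lies entirely in the extrapolation. Only four combinations exist, but commuting rules generate an action of all of $\mathbb Z^2$. A wrong prediction can be consistent on a very large square of this lattice. Its only trace in the training data is then the boundary of that square.

**Compared with prior works.** Theorem 6.7 of [1] is a sufficient condition for infinite data. Part 2 shows that, for histograms, identification of the unseen distribution alone gives a finite local sample complexity. Part 1 shows that no stronger general statement about its growth is possible, up to $\approx$.

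## 5 Generalization Bounds

A useful bound should control the sample size by the size of the problem. Let $n^\star_\varepsilon(k)$ be the maximum of $\min\{n\geq1:\mathcal R_n(p)\le\varepsilon\}$ over solvable triples whose endpoints and heights can be written in $k$ bits.

**Theorem 5.1.** *For every $0<\varepsilon<1/2$, the function $n^\star_\varepsilon$ is finite and eventually exceeds every computable function.*

**Proof Sketch.** At $m=1$, the construction gives two problems $P,Q$ with almost disjoint unseen distributions. Their support distributions are within distance $O(1/\mathsf T(1))$, with a computable constant. We apply this to a busy beaver machine. Appendix D has the details.

**Tightness.** The threshold $1/2$ is optimal by Remark 3.5. For each fixed triple, a computable bound in the accuracy does exist, by part 2 of Theorem 4.2.

**Compared with prior works.** Theorem 5.4 of [1] has an IID term, an approximation term, and a mutual information term conditioned on the exact support distributions. Draw the problem uniformly from our pair $P,Q$. The exact support distributions reveal which was drawn, so the information term is zero.

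Now take as losses the indicators of $\{ab=11,\,y\in F\}$ and $\{ab=11,\,y\notin F\}$, with $F$ from Appendix C.4. The IID term is zero, and the approximation term can be made arbitrarily small. Yet every learner has average error close to $1/2$ until its samples distinguish $P$ from $Q$. That bound therefore needs a further term. The proof of Theorem 5.1 shows that no computable function of $k$ and $n$ tending to zero in $n$ can supply it.

## 6 Conclusion

Under independent rules, the sample complexities of solvable histogram problems coincide with nondeterministic running times, up to polynomial equivalence. The absence of generative effects therefore gives no quantitative guarantee, even when the unseen distribution is identified. A useful finite-sample theory needs further assumptions on the rules or the distributions.

## 7 Limitation

Our histograms have many bins and our rules are discontinuous, so the results do not cover smooth or low-dimensional families of rules. The alternative $Q$ has the IRM but is not required to be solvable itself. The equivalence $\approx$ does not distinguish polynomial exponents, and we do not determine which of them occur.

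## Appendix A. Other Related Work

**Running times as invariants.** The form of Theorem 4.2 is inspired by Sapir, Birget and Rips [16], who relate Dehn functions of finitely presented groups to nondeterministic running times.

**Tilings and marginals.** Appendix C.1 is a variant of Robinson's hierarchical construction [17]. We prove it in full because we need an input and a polynomial bound on finite squares. Sets of marginals of stationary planar fields can be non-computable [18], and related support and energy problems are undecidable [19, 20]. Those works start from a stationary field. Here the field must be recovered from three distributions on an interval.

**Hiding and transport.** Protecting a circuit against a few probes by additive shares comes from [21]. Broadbent and Grilo [22] use the related idea of making local marginals independent of a witness. The role of likelihood ratios in transporting several measures by one map is classical; see [23].

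## Appendix B. Every Sample Complexity Is a Running Time

### B.1 Preliminary: definitions and useful lemmas

Fix a triple $p$ with common bins $I_k$, $k\in J$. Put
$$u=p_{10}/p_{00},\qquad v=p_{01}/p_{00},\qquad d(Q)=\max_{ab\in S}\mathrm{TV}(Q_{ab},P_{ab}).$$
Given rules $\sigma,\tau$ and $x=(i,j)\in\mathbb Z^2$, write $y_x=\sigma^{-i}\tau^{-j}y$. Constants depend only on $p$. When $d(Q)\le\delta$, we write $\mu\simeq\mu'$ for finite measures that differ by $O(\delta)$ in total variation.

**Transfer.** Two standard Borel spaces with atomless measures of equal finite positive mass admit a measure-preserving Borel bijection [24, Theorem 17.41]. Suppose a standard Borel probability space $\Omega$ carries two commuting Borel bijections and a Borel labeling by $J$, in which label $k$ has mass $P_{00}(I_k)$. Apply the theorem to each label class of $\Omega\times[0,1)$. This transfers the bijections to $(Y,P_{00})$, with labels becoming bins.

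**Lemma B.1.** *If $Q$ has rules $\sigma,\tau$ and $d(Q)\le\delta$, then*
$$Q_{11}\simeq(v\circ\sigma^{-1})P_{10}\simeq(u\circ\tau^{-1})P_{01}.$$

*Proof.* Pushforward and multiplication by a bounded function preserve $\simeq$, and $\sigma_*P_{00}\simeq P_{10}$. Hence
$$Q_{11}=\sigma_*Q_{01}\simeq\sigma_*(vP_{00})\simeq(v\circ\sigma^{-1})P_{10}.$$
The other relation follows in the same way from $Q_{11}=\tau_*Q_{10}$. ∎

Now let $p$ be solvable. Conjugating the rules of $P$ by a cyclic rotation of one bin gives a completion. So $P_{11}$ is invariant under these rotations and is uniform on each bin. Thus $P_{11}=\psi P_{10}$ with $\psi$ constant on bins. By Lemma B.1 with $\delta=0$, each value of $\psi$ is a value of $v$.

For an IRM problem $Q$ with chosen rules, let $H(Q)=P_{00}\{v\circ\sigma^{-1}\ne\psi\}$. All the functions involved take finitely many values, so Lemma B.1 gives an integer $C$ with
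$$\mathrm{TV}(Q_{11},P_{11})\le C\big(H(Q)+d(Q)\big),\qquad H(Q)\le C\big(\mathrm{TV}(Q_{11},P_{11})+d(Q)\big).\tag{1}$$

Let $\Delta(m)$ be the least integer $r\ge m$ such that every IRM problem with $d(Q)\le1/r$ has $\mathrm{TV}(Q_{11},P_{11})\le1/m$.

**Lemma B.2.** *The function $\Delta$ is finite, and $n_p\approx\Delta$.*

*Proof.* Suppose $\Delta(m)=\infty$. By (1), there is a sequence of IRM problems with $d\to0$ and $H\ge c>0$. For each of them, draw $y\sim P_{00}$ and let $\omega_x$ be the bin of $y_x$. Let $\mu$ be a weak limit point of the laws of $\omega\in J^{\mathbb Z^2}$.

Write $(\Theta_i\omega)_x=\omega_{x+e_i}$. Along the sequence, $\sigma_*P_{00}\to uP_{00}$ in total variation. So for continuous $f$,
$$\int u(\omega_0)f(\Theta_1\omega)\,d\mu=\int f\,d\mu .$$
That is, $(\Theta_1^{-1})_*\mu=u\mu$, and likewise $(\Theta_2^{-1})_*\mu=v\mu$. The clopen set $\{v(\omega_{e_1})\ne\psi(\omega_0)\}$ has $\mu$-measure at least $c$. Transfer gives a completion with $H\ge c$, which contradicts (1) and solvability.

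Next take $r=\Delta(m)$ and $n=2r^3$. If $d(Q)\le1/r$, the learner can output $P_{11}$. Otherwise some event has probabilities more than $1/r$ apart under a support distribution of $P$ and of $Q$. By Hoeffding's inequality, its empirical frequency distinguishes them with error probability at most $e^{-n/(2r^2)}\le1/m$. Hence $n_p(m)\le2\Delta(m)^3$.

Conversely, the two laws of the training data are within $3n\,d(Q)$ in total variation. Le Cam's two-point inequality gives
$$\mathcal R_n(p)\ge\tfrac12\,\mathrm{TV}(Q_{11},P_{11})\,\big(1-3n\,d(Q)\big).\tag{2}$$
Taking $n=n_p(4m)$ shows that $\Delta(m)\le6n_p(4m)$. ∎

### B.2 Proof of Theorem 4.2, part 2

Let $V$ be an integer upper bound for $u$ and $v$, and let $C_0=10+2V$. An *$(m,r)$-witness* is a disjoint union of at most $|J|+3$ tori $(\mathbb Z/r)^2$, with sites labeled by $J$ and carrying a probability distribution $\pi$. We evaluate $u,v,\psi$ at a site through its label, and require:

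- (W1) Label $k$ has mass $P_{00}(I_k)$.
- (W2) $\sum_x\big(|\pi(x+e_1)-u(x)\pi(x)|+|\pi(x+e_2)-v(x)\pi(x)|\big)\le C_0/r$.
- (W3) $\pi\{x:v(x+e_1)\ne\psi(x)\}\ge1/m$.

Given the labels, the existence of $\pi$ is a rational linear program, decidable in time polynomial in $r$ and $m$. On input $1^m$, our machine considers $r=2,3,\dots$ in turn. It guesses labels, solves the program, and halts at the first infeasible guess. Let $\mathsf T$ be its running time.

**Upper bound on $\mathsf T$.** Transfer the translations by $-e_1$ and $-e_2$ of a witness. This gives an IRM problem with $d(Q)\le C_0/r$ and $H(Q)\ge1/m$. If $r\ge C_0\Delta(4Cm)$, then (1) gives $H(Q)\le1/(2m)$, a contradiction. So the machine is total, and $\mathsf T(m)$ is at most polynomial in $\Delta(4Cm)$.

**Lower bound on $\mathsf T$.** Suppose $\Delta(m)>2Cm$. By minimality of $\Delta(m)$ and by (1), some $Q$ has $d(Q)\le1/(\Delta(m)-1)$ and $H(Q)\ge1/(2Cm)$. We build a $(4Cm,r)$-witness for each $2\le r<\Delta(m)$.

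Draw $y\sim P_{00}$ and an independent uniform $x=(i,j)\in\{0,\dots,r-1\}^2$. Put $z=\sigma^i\tau^jy$, and let $\pi_z$ be the conditional law of $x$ given $z$. Label each site $x$ by the bin of $z_x$, and wrap the square into a torus. If $\bar\mu$ is the law of $z$, then
$$\pi_z(x)\,\bar\mu(dz)=r^{-2}\,(\sigma^i\tau^j)_*P_{00}(dz).$$
It follows that (W1) holds on average over $z$. The mass in (W3) has mean at least $(1-1/r)H(Q)\ge1/(4Cm)$. For $i<r-1$,
$$\mathbb E\,|\pi_z(x+e_1)-u(z_x)\pi_z(x)|=2r^{-2}\,\mathrm{TV}(\sigma_*P_{00},P_{10})\le4r^{-3}.$$
The $r$ terms that wrap around contribute at most $(1+V)/r$ in mean. The second direction is the same, so (W2) holds on average.

The left sides of (W1)–(W3) form a bounded random vector of dimension $|J|+2$. Its mean lies in the convex hull of its values. By Carathéodory's theorem, the mean is a convex combination of at most $|J|+3$ values. The corresponding weighted union of tori is a witness.

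Therefore $\Delta(m)\le\max\{2Cm,\mathsf T(4Cm)+2\}$, and $\mathsf T\approx\Delta\approx n_p$. ∎

## Appendix C. Every Running Time Is a Sample Complexity

Fix a total machine $\mathsf M$ with running time $\mathsf T$. Constants $C$ and those in $O(\cdot)$ may depend on $\mathsf M$ and on the parameter $\eta$ of Lemma C.4, and may change from line to line.

### C.1 A tile set that measures time

A tile set is a finite alphabet with constraints on horizontally and vertically adjacent symbols. It can carry data that are constant along a row or a column. It can also run finite automata along rows and columns. In a finite square, these automata may start in any state.

**Lemma C.1.** *From $\mathsf M$ one can compute a tile set, in whose tilings the columns are alternately odd and even and each column is marked or unmarked, such that:*

*(a) For $N\le\mathsf T(m)$, there is a tiling of $\{1,\dots,N\}^2$ whose marked odd columns are exactly those with $i\equiv1\pmod{2m}$.*

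*(b) If an $N\times N$ square has a tiling in which every $m$ consecutive odd columns include a marked one, then $N\le C\,\mathsf T(m)^C$.*

*Proof.* Let $\mathsf M'$ be a one-tape machine that never moves left of its starting cell and acts as follows. It finds the first two marks on its tape, at distance $g$. It then guesses $m'\le g$ and simulates $\mathsf M$ on $1^{m'}$ until that halts. If the marks have period $m$, some branch lasts at least $\mathsf T(m)$ steps. If every $m$ consecutive cells contain a mark, all branches halt within $C\,\mathsf T(m)^C$ steps.

**The rules.** We impose (R1)–(R4) both as written and with rows and columns exchanged.

- (R1) Rows alternate in parity, and each has a label $1$ or $3$. Some sites are *crosses*, including every site in an odd row and an odd column.
- (R2) A row *ticks* at some of its sites, and its successive ticks are numbered cyclically $0,1,2,3$. Its odd ticks are exactly its crosses. The number of an odd tick equals the label of the column. At an even tick of the row, the column does not tick.
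- (R3) Where a row of label $1$ has tick $2$, a signal starts along the column in the increasing direction and continues until it reaches a cross. A site reached by both a column signal and a row signal is a cross.
- (R4) Some columns, including all odd ones, are *walls*. Each row counts modulo $4$ its crosses that lie in wall columns. At a tick $2$, the column is a wall exactly when this counter has wrapped around since the previous tick $2$.
- (R5) Marks obey (R4) with a counter modulo $2$, and with no condition on odd columns.
- (R6) Crosses carry the cells of a computation tableau of $\mathsf M'$. Other sites pass the tableau's data along their row and column. On a wall row, each cell holds the mark of its column, and a head in the initial state sits in each wall column. Every other row of the tableau follows from the preceding one by a legal step of each head. No head crosses the left edge of a wall column, and halting states are forbidden.

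**The canonical pattern.** The *level* of a row or column is the 2-adic valuation of its coordinate. In the canonical pattern, a row $j$ of level $k$ has label $j/2^k\bmod4$. It ticks at the multiples $i$ of $2^k$, with number $i/2^k\bmod4$. Columns are symmetric. The crosses are the sites whose two levels agree.

This satisfies (R1) and (R2). In a column of level $k\ge1$, signals reach exactly the rows with $j\bmod2^{k+1}\in(2^{k-1},2^k]$, and these have level at most $k$. So a site reached by both signals has equal levels, and (R3) holds.

**Every tiling is canonical away from its boundary.** Let $\Sigma_k$ be the square with a margin of width $2^{k+2}$ removed. We claim that, after translating coordinates, all rows and columns of level at most $k$ tick canonically in $\Sigma_k$.

For $k=0$, an odd row has crosses at all odd sites, and hence even ticks between them. The column labels put all odd rows in the same phase. The same holds for columns. Translating by $2$ where necessary makes the phases canonical.

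Assume the claim for $k$. Let $i,j$ both have level $k+1$, with $(i,j)$ and $(i-2^k,j-2^k)$ in $\Sigma_k$. Row $j-2^k$ has label $1$ and has tick $2$ at $i$. The rows strictly between it and row $j$ have tick $0$ at $i$, so its signal reaches $(i,j)$. By symmetry a row signal arrives too, and $(i,j)$ is a cross.

Every column of level at most $k$ has an even tick in row $j$, so that row does not tick there. Between two consecutive crosses just found, the only possible tick is thus the midpoint, and it must be an even tick. The labels again align the phases. Translation by $2^{k+2}$ corrects them without affecting lower levels. The argument used only sites within distance $2^{k+2}$, so the claim holds in $\Sigma_{k+1}$.

**Walls and marks.** The ticks $2$ of a row of level $k$ are the columns of level $k+1$, and exactly two crosses lie between consecutive ones. Counting only the columns of the relevant level, (R4) and (R5) give the following on passing from level $k$ in $\Sigma_k$ to level $k+1$ in $\Sigma_{k+1}$.

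- The period of the walls doubles, so it is $2^k$ at level $k$. The same holds for wall rows.
- Marks of period $m$ produce marks of period $m$.
- If every $m$ consecutive columns contain a mark, this remains true. Indeed, $2m$ consecutive crosses include two marked ones, so the counter wraps.

Hence the crosses of level $k$ split into $2^k\times2^k$ tableaux. Each holds $2^k-1$ steps of a branch of $\mathsf M'$ that has not halted.

For (a), take the canonical pattern and define periodic walls and marks level by level, using the same counter phases for all lines of a level. Only levels with $2^k\le N\le\mathsf T(m)$ occur in the square, so every tableau can be filled.

For (b), take the least $k$ such that $2^k-1$ is at least the halting bound for $\mathsf M'$. If $N\ge2^{2k+5}$, then $\Sigma_k$ contains a complete tableau of level $k$, which is impossible. ∎

### C.2 A program that changes rarely

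A *program* has tracks $x_1,\dots,x_d\in\{0,1\}^{\mathbb Z}$ and repeats a finite list of instructions. One pass through the list is a *round*. The instructions are of three kinds.

- **Shift** a track: $x_s(i)\leftarrow x_s(i-1)$ for all $i$.
- **Guess** a track: replace it arbitrarily. Each bit altered by a guess is a *change*.
- **Test**, at every $i$, a Boolean condition on the bits at $i$ and $i+1$. This leaves the tracks as they are.

One guess is designated the *output guess*. A *run* has rounds indexed by $\mathbb Z$, and its tests may fail. Suppose a run is periodic in both position and round. Its *fault rate* is the fraction of pairs (position, round) at which some test fails. Its *activity* is the fraction at which the output guess makes a change.

A *window of size $L$* records positions $1,\dots,L+1$ for $L$ rounds. It obeys the instructions within this range and passes all tests at $1,\dots,L$. Its changes are counted at $1,\dots,L$.

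**Lemma C.2.** *From $\mathsf M$ one can compute a program such that:*

*(a) The all-zero run passes every test.*

*(b) If $2m$ divides $N$ and $N\le\mathsf T(m)$, there is a periodic run with fault rate at most $2/N$ and activity $1/m$.*

*(c) A window of size $L$ with at least $L^2/m$ changes has $L\le\mathsf T(Cm)^C$.*

*Proof.* Use a track $\beta$ and two groups of tracks, $(\theta,f,h)$ and $(\theta',f',h')$. Here $f,h$ are bits, and $\theta$ encodes either a tile of Lemma C.1 or a blank, whose code is zero.

A round first guesses the primed group, with $h'$ as the output guess. It then tests:

- $h'(i)=h'(i+1)$.
- If $h'(i)=0$, then $\theta'(i)=\theta(i)$ and $f'(i)=f(i)\vee\beta(i)$.
- If $h'(i)=1$, then $f(i)\vee\beta(i)=1$ and $f'(i)=0$. Also, $\theta'(i)$ is a tile that fits above $\theta(i)$ and to the left of $\theta'(i+1)$. If its column is odd, its mark is $\beta(i)\vee\beta(i+1)$.

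Finally the round guesses the unprimed group, tests that the two groups agree, and shifts $\beta$. Call a round *active* if $h'=1$. Part (a) is immediate.

For (b), make round $j$ active when $2m$ divides $j$. In round $j$, let $\beta(i)=1$ exactly when $i-j\equiv1\pmod{2m}$. In the active rounds, lay successive rows of the periodically repeated square of Lemma C.1(a). Update $f$ as the tests prescribe. Each position sees $\beta=1$ once in every $2m$ rounds, so tests fail only along the seams of the square. The track $h'$ changes twice in every $2m$ rounds.

For (c), let the window have $r$ active rounds. After the first round, the two groups agree at the start of each round. At a given position, $\theta$ changes only in active rounds, and $h$ changes only in an active round or the next one. The bit $f$ decreases only in active rounds. So there are $O(L(r+1))$ changes. Unless $L=O(m)$, we get $r-1\ge L/(Cm)$. Two successive active rounds $j<j'$ are then at distance $g\le Cm$.

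The tests on $f$ force each position to see $\beta=1$ in some round of $(j,j']$. Since $\beta$ moves one place per round, in round $j'$ it has a $1$ in every $g$ consecutive positions of $1,\dots,L$. So the active rounds form a tiling of an $L\times r$ rectangle in which every $g$ consecutive odd columns include a marked one. As $r\le L$, Lemma C.1(b) gives $r\le C\,\mathsf T(Cm)^C$. Together with $L\le Cmr$, this proves (c). ∎

### C.3 Hiding the run from three corners

For a coloring $X$ of $\mathbb Z^2$, the *corner* at $x$ is $(X_x,X_{x+e_1},X_{x+e_2})$. The next lemma provides a law $\rho$ on corners and a prediction $\phi$ of the fourth color. A site is *admissible* if its corner lies in the support of $\rho$. It is a *surprise* if $X_{x+e_1+e_2}$ differs from $\phi$ of its corner.

**Lemma C.3.** *From the program one can compute a finite color set $\mathcal C$, a map $\mathrm{type}:\mathcal C\to(\mathbb Z/2)^2$, a rational law $\rho$ on $\mathcal C^3$, a map $\phi:\mathcal C^3\to\mathcal C$, and a color $c^*$ with $\rho(\phi=c^*)>0$, such that:*

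*(a) Each $(c_0,c_1,c_2)$ in the support of $\rho$ has $\mathrm{type}(c_i)=\mathrm{type}(c_0)+e_i$ for $i=1,2$.*

*(b) A periodic run with fault rate at most $\delta$ and activity $\alpha$ yields a stationary random coloring that takes finitely many values with rational probabilities. Its corner law is within $\delta$ of $\rho$ in total variation. The event $\{\phi=c^*\}$ at the origin has probability $\rho(\phi=c^*)$, and given this event the origin is a surprise with probability $\alpha$. The zero run yields corner law $\rho$ and no surprises.*

*(c) For each $L$ there is a set $\Gamma_L$ of at least $L^2$ sites, within distance $O(L)$ of the origin, with the following property. A coloring that is admissible on $\Gamma_L$ and has $s$ surprises there yields a window of size $L$ with at least $s-O(L)$ changes.*

*Proof.* **1) Linear checks.** Write the tests as conjunctions of clauses. Choose a prime $q>2$ larger than every clause length. Add a track $0$ that is never guessed or shifted. For $\lambda\in\mathbb F_q^*$, encode the state as $\hat x_0(i)=\lambda$ and $\hat x_s(i)=\lambda x_s(i)$.

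A *check* asserts at every $i$ that a linear form is nonzero. Before and after every instruction, check
$$\hat x_0(i+1)-a\hat x_0(i)\ne0\quad(a\ne1),\qquad \hat x_s(i)-a\hat x_0(i)\ne0\quad(a\ne0,1).$$
These force the state to have the encoded form. Replace each clause by the check that the sum of its encoded literals is nonzero, where a negated literal is $\hat x_0-\hat x_s$. This sum is $\lambda$ times the number of true literals. In every check, the value of the form is $\lambda$ times a function of the run.

**2) Wires.** Give each position a block of $W$ consecutive wires with values in $\mathbb F_q$. Its slots are five *shares* for each track, one *accumulator*, and at least four *pads*. Choose the number of pads so that $4$ divides $W$. The shares are numbered $0,\dots,4$, and their sum is $\hat x_s(i)$.

An *operation* applies a fixed bijection of $\mathbb F_q^2$ to one slot of block $i$ and a different slot of block $i+k$, simultaneously for all $i$, with $k$ fixed. Implement the instructions as follows.

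- To shift a track, treat its five shares in turn. Swap the share in block $i$ with the accumulator in block $i+1$, then swap share and accumulator within each block.
- To check a form $\ell$, add four pads to the accumulator one at a time. Add the terms of $\ell$ one share at a time, then subtract the four pads. Call this moment the *midpoint*. Then undo these steps in reverse order.
- To guess a track, *open* its share $0$, which may then take any value.

Each operation can be carried out by operations on adjacent wires. Move one of the two wires by periodic adjacent swaps until it meets the other, apply the bijection, and undo the swaps.

Arrange the adjacent operations in layers. Layer $t$ has bijective gates on the pairs $(w,w+1)$ with $w\equiv t\pmod2$. Allot two layers to each adjacent operation, one of them idle. Allot two layers of identity gates to each guess, with the wire open in the first. Thus no two consecutive layers have open wires. Add idle layers so that the number $R$ of layers per round is divisible by $4$.

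**3) Colors.** Let $\xi_t(w)$ be the value of wire $w$ just before layer $t$. Identify the site $(i,j)$ with the gate at $t=i+j$, $w=i-j$. Its color consists of its *phase* $(t\bmod R,\,w\bmod W)$ and its inputs $\xi_t(w),\xi_t(w+1)$, except that an input which is open in layer $t$ is omitted. The phase determines $(i,j)\bmod2$, and we take this as the type. This gives (a).

The sites $(i+1,j)$ and $(i,j+1)$ are the gates of layer $t+1$ on $(w+1,w+2)$ and $(w-1,w)$. Gates are invertible, and a layer with open wires leaves the other wires unchanged. Hence:

> $(\ast)$ The corner at $(i,j)$ is a function of its phase and of $\xi_{t+1}(w-1),\dots,\xi_{t+1}(w+2)$.

The site $(i+1,j+1)$ is the gate of layer $t+2$ on $(w,w+1)$. If layer $t+1$ has no open wire, its inputs can be computed from the last two colors of the corner. Otherwise layer $t$ has no open wire, and we predict these inputs to be the outputs of the gate $(i,j)$. This defines $\phi$ on consistent corners, and we extend it arbitrarily. Surprises then correspond one to one to changes of value on open wires.

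**4) The random coloring.** Given a periodic run, translate it uniformly in position and round. Independently, draw a uniform $\lambda\in\mathbb F_q^*$. Draw an independent uniform element of $\mathbb F_q$ for each pad slot and for shares $1,\dots,4$ of each track, and use these same values in all blocks and rounds. Share $0$ is then determined, and accumulators are zero between instructions.

The law of the resulting coloring is invariant under the lattice of translations that preserve phases. A uniform translation modulo this lattice makes it stationary. Let $\rho$ be its corner law for the zero run.

At any time, four consecutive wires hold the contents of four different slots, possibly from different blocks. Condition on the translated run and on $\lambda$. The pads, together with any four shares from different slots, are independent and uniform. So the law of the four wires is fixed, unless one of them is an accumulator in the course of a check $\ell$. Then there are three cases.

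- It holds a sum of pads. The joint law is again fixed.
- It holds all four pads plus a combination of shares. One of these pads is not among the other three wires, so the four wires are independent and uniform.
- It holds $\ell$ plus a sum of pads. The joint law depends only on the value of $\ell$.

Now average over $\lambda$. If the check passes, then $\ell$ is uniform on $\mathbb F_q^*$, exactly as in the zero run. The check fails with probability at most $\delta$. By $(\ast)$, the corner law is within $\delta$ of $\rho$.

Consider the phase of the gate that receives the wire just opened by the output guess. Let $c^*$ be a color of this phase with positive probability in the zero run. A corner that predicts this phase depends on four wires at a time between instructions. Its law is therefore the same for every translated run. So the event $\{\phi=c^*\}$ has the stated probability, and given this event the open wire changes with probability $\alpha$. This proves (b).

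**5) Decoding.** For a sufficiently large constant $c$, let
$$\Gamma_L=\{(i,j):0\le i+j<R(L+c),\ \ 0\le i-j<W(L+c)\}.$$
In a coloring admissible on $\Gamma_L$, the phases of neighbors are consistent. Read each wire value from the colors. Define an omitted value as the output of the preceding gate. Every gate relation then holds, either by this definition or because it is a relation within one corner that holds in the zero run.

In the zero run, an accumulator is zero at the start of a check and nonzero at its midpoint. Both facts are visible in single colors, so they hold in our coloring too. Thus, away from a margin of constant width, the sums of the shares obey the instructions and pass all checks.

The region contains $L$ complete rounds of $L+1$ blocks together with such a margin. There $\hat x_0$ is a nonzero constant, and dividing by it gives a window. All but $O(L)$ of the surprises are changes in this window. ∎

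### C.4 From colors to histograms

**Lemma C.4.** *From $\mathsf M$ and a rational $\eta\in(0,1/2]$, one can compute a triple $p$, a completion $P$ and an integer $K$ such that:*

*(a) A periodic run with fault rate at most $\delta$ and activity $\alpha$ yields an IRM problem $Q$ with*
$$d(Q)\le K\delta,\qquad \mathrm{TV}(Q_{11},P_{11})\ge(1-\eta)\alpha-K\delta .$$
*Its rules permute finitely many equal subintervals, and its support densities have at most $K$ pieces.*

*(b) There is an integer $C$ with the following property. If $L\ge Cm$ and some IRM problem has $d(Q)\le L^{-4}$ and $\mathrm{TV}(Q_{11},P_{11})>1/m$, then there is a window of size $L$ with at least $L^2/(Cm)$ changes.*

*Proof.* Partition $Y$ into intervals $I_k$ of length $\rho(k)$, one for each $k$ in the support of $\rho$. For $y\in I_k$, write $k=(c_0(y),c_1(y),c_2(y))$. Let $F$ be the union of the intervals with $\phi(k)=c^*$.

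Assign distinct primes $G(c)$ to the colors in increasing order, one type after another, ending with $c^*$. Put
$$Z=\int G(c_0),\qquad p_{00}=\frac{G(c_0)}Z,\quad p_{10}=\frac{G(c_1)}Z,\quad p_{01}=\frac{G(c_2)}Z,\quad p_{11}=\frac{G(\phi(c_0,c_1,c_2))}Z .$$
These are probability densities, because the coloring of the zero run is stationary and has no surprises. They define $p$ and $P$. Choose $G^*=G(c^*)$ so large that $G(c)\le\eta G^*/2$ for $c\ne c^*$ and
$$P_{11}(F)=G^*\,\mathrm{Leb}(F)/Z\ge1-\eta/2 .$$

**Proof of (a).** Take the random coloring $X$ of Lemma C.3(b). Let $n_0$ be a common denominator of its probabilities and those of $\rho$. Make $n_0\Pr(X)$ numbered copies of each value of $X$. By stationarity, the two shifts act on the copies as commuting permutations.

Assign the copies to the $n_0$ equal subintervals of $Y$. First fill each $I_k$ from the left, as far as possible, with copies whose corner at the origin is $k$. Then fill the gaps with the remaining copies, sorted by corner. The corner now agrees with $(c_0,c_1,c_2)$ outside a set of measure at most $\delta$. As a function on $Y$, it has at most $3|\mathcal C|^3$ pieces.

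Let $\sigma^{-1},\tau^{-1}$ permute the subintervals as the shifts do. Give $Q_{00}$ the density $G(X_{(0,0)})/Z'$, with $Z'$ the normalizing constant. The rules preserve Lebesgue measure, so $Q_{ab}$ has density $G(X_{(a,b)})/Z'$. Since $Z\ge1$, we have $|Z-Z'|\le G^*\delta$ and $d(Q)\le G^*\delta$.

Given that the prediction is $c^*$, the color $X_{(1,1)}$ differs from $c^*$ with probability $\alpha$. Hence
$$Q_{11}(F)\le P_{11}(F)\,(1-\alpha+\alpha\eta/2)+2G^*\delta ,$$
and so $P_{11}(F)-Q_{11}(F)\ge(1-\eta)\alpha-2G^*\delta$. Take $K=\max\{2G^*,3|\mathcal C|^3\}$. For the zero run we obtain $Q=P$, so $P$ is indeed a completion.

**Proof of (b).** Let $Q$ have arbitrary rules $\sigma,\tau$, with $d(Q)\le\delta$. Call a set *small* if its Lebesgue measure is $O(\delta)$. We have $\sigma_*P_{00}\simeq P_{10}$ and $\tau_*P_{00}\simeq P_{01}$, and the histograms are positive. So the rules and their inverses map small sets to small sets.

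Write $c_i'=c_i(\sigma^{-1}y)$ and $c_i''=c_i(\tau^{-1}y)$. The two densities in Lemma B.1 take values in a fixed finite set, so they agree outside a small set. There
$$G(c_1)\,G(c_2')\,G(c_0'')=G(c_2)\,G(c_0')\,G(c_1'').$$
By unique factorization, the colors on the two sides match. Their types exclude $c_1=c_2$, $c_2'=c_0'$ and $c_0''=c_1''$. Two matchings remain:
$$\text{(I)}\quad c_1=c_0',\ \ c_2'=c_1'',\ \ c_0''=c_2;\qquad\qquad\text{(II)}\quad c_1=c_1'',\ \ c_2'=c_2,\ \ c_0''=c_0'.$$

We show that (II) holds only on a small set. Let $\chi(y)=1$ in case (I) and $\chi(y)=0$ otherwise, and put $\vartheta=\mathrm{type}(c_0)$. Outside a small set,
$$\vartheta(\sigma^{-1}y)=\vartheta(y)+\chi(y)e_1,\qquad\vartheta(\tau^{-1}y)=\vartheta(y)+\chi(y)e_2 .$$
Computing $\vartheta(\sigma^{-1}\tau^{-1}y)$ in both orders gives
$$\chi(y)e_1+\chi(\sigma^{-1}y)e_2=\chi(y)e_2+\chi(\tau^{-1}y)e_1 .$$
So $\chi\circ\sigma^{-1}=\chi$ outside a small set. For each type $t$, the set $B_t=\{\chi=0,\ \vartheta=t\}$ therefore differs from $\sigma B_t$ by a small set. It follows that
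$$P_{10}(B_t)=P_{10}(\sigma B_t)+O(\delta)=P_{00}(B_t)+O(\delta).$$
The primes are ordered by type, so on $B_t$ the function $p_{10}-p_{00}$ has constant sign and is bounded away from zero. Hence $B_t$ is small.

Thus (I) holds outside a small set. In particular $p_{00}\circ\sigma^{-1}=p_{10}$ there, and
$$\sigma_*\mathrm{Leb}\simeq P_{10}/(p_{00}\circ\sigma^{-1})\simeq\mathrm{Leb}.$$
The same holds for $\tau$, and hence for the inverses.

Draw $y$ uniformly and define the coloring $X_x=c_0(y_x)$. Except with probability $O(\delta)$, its corner at the origin is $(c_0,c_1,c_2)(y)$, so the origin is admissible. By (I) and Lemma B.1, $Q_{11}\simeq(G(X_{(1,1)})/Z)\,\mathrm{Leb}$. Therefore
$$\mathrm{TV}(Q_{11},P_{11})\le G^*\Pr(\text{the origin is a surprise})+O(\delta).$$

Now let $\delta=L^{-4}$. For $x\in\Gamma_L$, the law of $y_x$ is within $O(L\delta)$ of $\mathrm{Leb}$. So all of $\Gamma_L$ is admissible, except with probability $O(L^3\delta)=O(1/L)$. The expected fraction of surprises in $\Gamma_L$ is at least $1/(G^*m)-O(L\delta)$. Hence some coloring is admissible on $\Gamma_L$ and has a fraction at least $1/(G^*m)-O(1/L)$ of surprises. For $C$ large enough, Lemma C.3(c) gives the required window. ∎

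### C.5 Proof of Theorem 4.2, part 1

Take the triple of Lemma C.4, for any rational $\eta\in(0,1/2]$.

**Upper bound.** By Lemmas C.4(b) and C.2(c), there is an integer $C$ such that
$$d(Q)\le\mathsf T(Cm)^{-C}\quad\text{implies}\quad\mathrm{TV}(Q_{11},P_{11})\le1/m .$$
Taking $d(Q)=0$ and letting $m\to\infty$ shows that $p$ is solvable. The implication also gives $\Delta(m)\le\mathsf T(Cm)^C$.

**Lower bound.** Let $2m$ divide $N$, with $N\le\mathsf T(m)$. Lemmas C.2(b) and C.4(a) give a problem $Q$ with
$$d(Q)\le\frac{2K}N,\qquad\mathrm{TV}(Q_{11},P_{11})\ge\frac{1-\eta}m-\frac{2K}N.\tag{3}$$
If $N\ge16Km$, the second quantity exceeds $1/(4m)$, so $\Delta(4m)>N/(2K)$. Taking the largest allowed $N$ gives
$$\mathsf T(m)\le2m+16Km+2K\Delta(4m).$$

Thus $\mathsf T\approx\Delta$, and Lemma B.2 gives $\mathsf T\approx n_p$. The lower bound on $n_p$ applies (2) only to the problems of Lemma C.4(a), which proves the last sentence of the theorem. ∎

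## Appendix D. Learning Curves and Generalization Bounds

### D.1 Proof of Corollary 4.3

Let $f(m)$ be $2^{\lceil m^{1/\gamma}\rceil}$, or $2^{2^m}$, or a tower of $m$ twos. A machine can count to $f(m)$ in time polynomial in $f(m)$. For each $C$ there is $C'$ with $f(Cm)^C\le f(C'm)$. So Theorem 4.2 gives a solvable triple with
$$f(\lfloor m/C\rfloor)\le n_p(m)\le f(Cm)$$
for some $C$ and all large $m$. Inverting these inequalities gives the three rates.

For the last claim, let $a(m)$ be the least $n\ge m^2$ with $r(n)\le1/m^2$. Use a total machine that runs for at least $a(m)^m$ steps on input $1^m$. Then $n_p(Cm)\ge a(m)$ for some $C$ and all large $m$. For large $m$ and $a(m-1)\le n<a(m)$, we have $Cm\le n<n_p(Cm)$. Therefore
$$\mathcal R_n(p)>\frac1{Cm}\ge\frac1{(m-1)^2}\ge r(n).\qquad∎$$

### D.2 Proof of Theorem 5.1

There are finitely many triples of $k$ bits, so $n^\star_\varepsilon(k)$ is finite by Lemma B.2.

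Fix a rational $\eta\in(0,1/2)$ with $(1-2\eta)(1-\eta)/2>\varepsilon$. Let $\mathrm{BB}(s)$ be the longest halting time of an $s$-state, two-symbol Turing machine on a blank tape. This function eventually exceeds every computable function [25].

Let $\mathsf M$ ignore its input and simulate a machine attaining $\mathrm{BB}(s)$. Then $\mathsf M$ is total, so its triple $p$ is solvable. Apply (3) with $m=1$ and an even $N\in\{\mathrm{BB}(s)-1,\mathrm{BB}(s)\}$. For $1\le n\le\eta N/(6K)$, inequality (2) gives
$$\mathcal R_n(p)\ge\tfrac12(1-2\eta)(1-\eta)>\varepsilon .$$

The construction of $p$ and $K$ uses only the description of the machine, and it terminates whether or not the machine halts. So some computable increasing function $\ell(s)$ bounds both the length of $p$ and $12K/\eta$ for all $s$-state machines. For large $s$, this gives $n^\star_\varepsilon(\ell(s))\ge\mathrm{BB}(s)/\ell(s)$.

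Let $g$ be computable and, without loss of generality, nondecreasing. For large $s$ we have $\mathrm{BB}(s)>\ell(s)\,g(\ell(s+1))$. Hence $n^\star_\varepsilon(k)>g(k)$ whenever $\ell(s)\le k<\ell(s+1)$ and $s$ is large. ∎
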